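# The price of exact degradability in upper bounds for quantum communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum capacity of a channel can be bounded by extending the channel to a degradable one, or by paying a penalty for approximate degradability. Wang combined the two methods, and his optimal flags for the qubit depolarizing channel turned out to give exactly degradable extensions. We ask whether the penalty is ever needed once the flags are unrestricted, and we show that it is. For every $d\ge5$ coprime to $6$, we give an explicit channel of input dimension $d^2$ whose quantum and private capacities are $O(1/\log d)$ by approximate degradability. Yet every finite-dimensional degradable extension of any number of uses has capacity at least $\log d-2\log\log d-8$ per use, while a trivial extension already gives $\log d$. The same separation holds for one-way distillable entanglement. We also give a nearly matching construction for general channels. Among channels with environment dimension at most $m$ and Bures degradability parameter at most $\beta$, where $m\ge10$ and $0<\beta\le1$, the best degradable extension exceeds the coherent information by $\log(1+\beta m)$ in the worst case, up to an additive $\log\log m+13$.

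## I. Introduction

Upper bounds on the quantum capacity tell us which rates no code can reach. By the Lloyd–Shor–Devetak theorem [1], the quantum capacity of a channel $\mathcal N$ is
$$
Q(\mathcal N)=\lim_{n\to\infty}\frac1n Q^{(1)}(\mathcal N^{\otimes n}),\qquad Q^{(1)}(\mathcal N)=\max_\rho I_c(\rho,\mathcal N),
$$
where $I_c(\rho,\mathcal N)=H(\mathcal N(\rho))-H(\mathcal N^c(\rho))$ and $\mathcal N^c$ is the complementary channel. The limit is hard to evaluate. Many bounds therefore compare $\mathcal N$ with a degradable channel, for which both $Q$ and the private capacity $P$ equal $Q^{(1)}$ [2, 3].

There are two ways to make this comparison. The first gives the receiver part of the environment, for instance a flag, so that the channel becomes exactly degradable [4–7]. The second keeps the channel and adds a penalty for its failure to be degradable [8–10]. Wang [11] combined them by minimizing the penalized bound over flagged extensions, and Zhu et al. [12] optimized numerically over general extensions. Kianvash et al. [6] found that Wang's optimal flags for the qubit depolarizing channel are exactly degradable. They suggested that, in this setting, approximate degradability serves to locate exact extensions, and they proposed flagging several channel uses jointly. This raises a question: *once arbitrary extensions are allowed, can the penalty always be traded for a better flag?*

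The known limitations of degradable extensions do not answer it. Such extensions cannot go below $P$, which may be much larger than $Q$ [13], but approximate degradability bounds $P$ too. They cannot certify zero capacity beyond antidegradability [14], even with joint extensions of many uses [15, 16]. That obstruction is controlled by the distance to the two-extendible states, which is small for our examples. Recent exact solutions at low noise [17] use a different method and do not compare these two.

In this paper, we show that the answer is no, by asymptotically the largest possible margin. We construct nearly self-complementary channels for which no degradable extension is substantially better than a trivial one. We then construct an exactly degradable extension of every approximately degradable channel. Together, these results determine the worst-case cost of exactness up to a doubly logarithmic term in the environment dimension.

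## II. Results

### A. A separation for one-way distillable entanglement

All systems, including flags, are finite dimensional, and $\log$ is to base two. We write $\pi$ for the maximally mixed state, $\Phi$ for the maximally entangled state, and $[j]=|j\rangle\langle j|$. The binary entropy is $h$, and $g(p)=(1+p)h(p/(1+p))$.

The Bures distance $b(\rho,\sigma)$ is the least Euclidean distance between purifications of $\rho$ and $\sigma$. It does not increase under channels, and it is at least $\frac12\|\rho-\sigma\|_1$. It is also at least $|\sqrt{\operatorname{Tr}\Pi\rho}-\sqrt{\operatorname{Tr}\Pi\sigma}|$ for every projector $\Pi$.

A state $\rho_{AB}$ with purifying system $E$ has the degradability parameters
$$
\eta(\rho)=\min_{\mathcal D}\tfrac12\|\rho_{AE}-\mathcal D(\rho_{AB})\|_1,\qquad
\beta(\rho)=\min_{\mathcal D}b\big(\rho_{AE},\mathcal D(\rho_{AB})\big),
$$
where $\mathcal D$ ranges over channels from $B$ to $E$. Both vanish exactly when $\rho$ is degradable. For every extension $\hat\rho_{ABF}$, with $F$ held by Bob and with purifying system $\hat E$, the one-way distillable entanglement satisfies [9, 11]
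$$
E_{D,\to}(\rho)\le I(A\rangle BF)_{\hat\rho}+4\eta(\hat\rho)\log|\hat E|+2g(\eta(\hat\rho)).\tag{1}
$$

We now describe the example. Let $d\ge5$ be coprime to $6$, let $0<\delta\le(\ln 2d)^{-1/2}$, and put $c=\sqrt{1-\delta^2}$. These assumptions hold throughout. On two qudits, with arithmetic modulo $d$, define
$$
T|x,y\rangle=|2x+y,\,-3x-2y\rangle,\qquad W=cI+i\delta T .
$$
The permutation $T$ is an involution, so $W$ is a symmetric unitary matrix. The isometry
$$
V=\tfrac1{\sqrt2}\big(|1\rangle_{B_0}|2\rangle_{E_0}\otimes W+|2\rangle_{B_0}|1\rangle_{E_0}\otimes\mathrm{SWAP}\big)\tag{2}
$$
maps two qudits to $B=B_0B_1$ and $E=E_0E_1$. Each side receives one qudit and a label saying which one it is. In one of the two branches, the qudits first interact weakly.

Apply $V$ to half of a maximally entangled state with reference $A=A_1A_2$. Let $\phi_j$ be the state in which an output qudit is maximally entangled with $A_j$ and the other reference qudit is maximally mixed. With $W$ now acting on $A$,
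$$
\rho_{AB}=\tfrac12[1]\otimes W\phi_1W^\dagger+\tfrac12[2]\otimes\phi_2,\qquad
\rho_{AE}=\tfrac12[1]\otimes\phi_1+\tfrac12[2]\otimes W\phi_2W^\dagger.\tag{3}
$$
Both $\rho_B$ and $\rho_E$ are maximally mixed of dimension $2d$. We have
$$
I(A\rangle B)=0,\qquad I(A;B)=2\log d,\qquad I(B;E)=2.\tag{4}
$$
Every unit vector satisfies $|\langle\psi|W\otimes I|\psi\rangle|\ge c$, so $W$ moves any state by at most $\delta$ in trace distance. Thus $\eta(\rho)\le\delta$, and Eq. (1) with a trivial flag gives
$$
E_{D,\to}(\rho)\le4\delta\log 2d+2g(\delta).\tag{5}
$$

Our main tool concerns any system $C$ that the environment can produce and that Bob can imitate with the help of a flag.

**Lemma 1.** *Let $\theta_{ABF}$ be an extension of the state $\rho_{AB}$ in Eq. (3). Let $\mathcal D_{BF\to C}$ and $\mathcal R_{E\to C}$ be channels, put $\sigma=\mathcal R(\rho_{AE})$, and suppose that $b(\sigma,\mathcal D(\theta))\le\varepsilon$. Then*
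$$
\tfrac12\big[I(A;BF)_\theta-I(A;C)_\sigma\big]\ge\log(\delta d)-8-\frac{5\varepsilon}{\delta}\log 2d .
$$

The proof is in Appendix B. The difference of mutual informations here is modelled on the classical unique information [18]. The lemma does not require $C$ to purify $\theta$, which lets us apply it to one copy inside a block.

**Proposition 2 (Lower bound for all extensions).** *For the state in Eq. (3), every $n\ge1$, and every extension $\hat\rho_{A^nB^nF}$ of $\rho_{AB}^{\otimes n}$,*
$$
\frac1nI(A^n\rangle B^nF)_{\hat\rho}\ge\log(\delta d)-8-\frac{5\beta(\hat\rho)}{\delta}\log 2d .
$$

**Proof.** A purification of $\hat\rho$ is obtained from $\rho_{ABE}^{\otimes n}$ by an isometry $E^n\to F\hat E$. We use the chain rule as in the superadditivity proof for squashed entanglement [19]. The copies $A^{(i)}$ of the reference are independent, so
$$
\begin{aligned}
2I(A^n\rangle B^nF)&=I(A^n;B^nF)-I(A^n;\hat E)\\
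&=\sum_{i=1}^n\big[I(A^{(i)};B^nFA^{(<i)})-I(A^{(i)};\hat EA^{(<i)})\big].
\end{aligned}
$$
Apply Lemma 1 to the $i$th term, with flag $B^{(\ne i)}FA^{(<i)}$ and $C=\hat EA^{(<i)}$. The channel $\mathcal R$ prepares the other $n-1$ copies of $\rho_{ABE}$, applies the isometry, and keeps $C$. The channel $\mathcal D$ applies an optimal degrading map of $\hat\rho$ and keeps $A^{(<i)}$. Monotonicity of $b$ allows $\varepsilon=\beta(\hat\rho)$. ∎

For $\delta=(\log d)^{-2}$, the bound (5) is $O(1/\log d)$. Every degradable extension instead gives at least $\log d-2\log\log d-8$ per copy.

### B. A separation for the quantum capacity

An extension of $\mathcal N$ is a channel $\widehat{\mathcal N}$ with $\operatorname{Tr}_F\circ\widehat{\mathcal N}=\mathcal N$. This includes all flagged channels $\sum_j\mathcal N_j\otimes\sigma_j$. Write $\mathcal N\preceq\mathcal M$ if $\mathcal N$ is a post-processing of $\mathcal M$. Dilating the post-processing turns any such $\mathcal M$ into an extension, without changing its coherent information or degradability.

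For channels, define
$$
\eta(\mathcal N)=\min_{\mathcal D}\tfrac12\|\mathcal N^c-\mathcal D\circ\mathcal N\|_\diamond,\qquad
\beta(\mathcal N)=\inf_{\mathcal D,V_1,V_2}\|V_1-V_2\|.
$$
Here $V_1$ and $V_2$ are Stinespring isometries of $\mathcal N^c$ and $\mathcal D\circ\mathcal N$ with a common environment. The continuity theorem for Stinespring dilations [20] gives $\eta\le\beta\le\sqrt{2\eta}$.

The two upper bounds on $Q(\mathcal N)$ that we compare are [4, 8, 11]
$$
Q_{\rm app}(\mathcal N)=\inf_{\widehat{\mathcal N}}\big[Q^{(1)}(\widehat{\mathcal N})+f(\eta(\widehat{\mathcal N}),|\hat E|)\big],\qquad
Q_{\deg}(\mathcal N)=\inf_{\widehat{\mathcal N}\ \text{degradable}}Q^{(1)}(\widehat{\mathcal N}),
$$
where both infima are over extensions and
$$
f(\eta,m)=\eta\log(m-1)+h(\eta)+2\eta\log m+g(\eta).
$$
To allow joint flags, put $Q^\infty_{\deg}(\mathcal N)=\inf_n\frac1nQ_{\deg}(\mathcal N^{\otimes n})$.

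Every channel has a *trivial degradable extension*: with probability $1/2$, give Bob the whole environment, and tell him whether this happened. Either branch lets him prepare the environment of the other. The coherent information of this extension at input $\rho$ is
$$
\tfrac12\big[I_c(\rho,\mathcal N)+H(\rho)\big]=\tfrac12I(A;B)=I_c(\rho,\mathcal N)+\tfrac12I(A;E),\tag{6}
$$
where $A$ purifies $\rho$. In particular, $Q_{\deg}-Q^{(1)}$ never exceeds half the logarithm of the input dimension.

The isometry (2) defines the channel
$$
\mathcal N_{d,\delta}(\rho)=\tfrac12[1]\otimes\operatorname{Tr}_2(W\rho W^\dagger)+\tfrac12[2]\otimes\operatorname{Tr}_1\rho .
$$

**Proposition 3 (Approximate versus exact degradability).** *Let $d\ge5$ be coprime to $6$ and let $0<\delta\le(\ln2d)^{-1/2}$. Then $\eta(\mathcal N_{d,\delta})\le\delta$, $\beta(\mathcal N_{d,\delta})\le\sqrt2\,\delta$, and*
$$
Q_{\rm app}(\mathcal N_{d,\delta})\le4\delta\log2d+2h(\delta)+g(\delta),\tag{7}
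$$
$$
\log(\delta d)-8\le Q^\infty_{\deg}(\mathcal N_{d,\delta})\le Q_{\deg}(\mathcal N_{d,\delta})\le\log d.\tag{8}
$$
*More generally, every extension $\widehat{\mathcal N}$ of $\mathcal N_{d,\delta}^{\otimes n}$ satisfies*
$$
\frac1nQ^{(1)}(\widehat{\mathcal N})\ge\log(\delta d)-8-\frac{5\beta(\widehat{\mathcal N})}{\delta}\log2d.\tag{9}
$$

**Proof.** The complementary channel is
$$
\mathcal N^c_{d,\delta}(\rho)=\tfrac12[1]\otimes\operatorname{Tr}_2\rho+\tfrac12[2]\otimes\operatorname{Tr}_1(W\rho W^\dagger).
$$
Hence $\frac12\|\mathcal N_{d,\delta}-\mathcal N^c_{d,\delta}\|_\diamond\le\delta$, which bounds $\eta$. Exchanging $B$ and $E$ changes $V$ by $\|W-I\|=\sqrt{2-2c}\le\sqrt2\,\delta$ in norm, which bounds $\beta$. The Fannes–Audenaert inequality [21] gives
$$
Q^{(1)}(\mathcal N_{d,\delta})\le\delta\log(2d-1)+h(\delta).\tag{10}
$$
Since $f(\cdot,2d)$ is increasing on $[0,\delta]$, a trivial flag yields Eq. (7).

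The Choi state of $\widehat{\mathcal N}$ extends $\rho_{AB}^{\otimes n}$. Its Bures parameter is at most $\beta(\widehat{\mathcal N})$, and its coherent information is at most $Q^{(1)}(\widehat{\mathcal N})$. Proposition 2 therefore gives Eq. (9) and the lower bound in Eq. (8). Finally, Bob's label is independent of the input, so $I(A;B)\le2\log d$ for every input. Equation (6) gives the upper bound. ∎

At $\delta=(\log d)^{-2}$, we obtain $Q_{\rm app}=O(1/\log d)$ and $Q^\infty_{\deg}=(1-o(1))\log d$. The input dimension is $d^2$, so this gap is asymptotically maximal by Eq. (6). For a finite example, $d=2^{20}+1$ and $\delta=2^{-10}$ give $Q_{\rm app}<0.12$ and $Q^\infty_{\deg}>2$.

**Remark 1.** The channel $\mathcal N_{d,0}$ is self-complementary, so $Q_{\deg}(\mathcal N_{d,0})=0$. Hence neither $Q_{\deg}$ nor $Q^\infty_{\deg}$ is asymptotically continuous. The effect also appears well before exact degradability. By Eq. (9), any extension of $\mathcal N_{d,\delta}$ with $\beta\le\delta/10$ already has coherent information at least $\frac12\log d-\log(1/\delta)-9$.

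**Remark 2.** Wang's combination can beat both of its ingredients at once. Add to $\mathcal N_{d,\delta}$ an input qubit that is discarded. The lower bound (8) persists, since this qubit can be fixed to a pure state. Two inputs with equal outputs now have orthogonal environments, so $\eta\ge1/2$ and the unflagged penalty exceeds $\log d$. A flag recording a basis measurement of the extra qubit restores $\frac12\|\widehat{\mathcal N}-\widehat{\mathcal N}^c\|_\diamond\le\delta$. Thus Eq. (7) holds with $4d$ in place of $2d$.

### C. Degradable extensions of a general channel

We next show that $\log(\delta d)$ is essentially the right scale. We write $\oplus$ for a mixture with orthogonal flags. The following observation generalizes Smith and Smolin's extension of an antidegradable channel [4]; see [22] for related mixtures.

**Lemma 4.** *If $\mathcal N\preceq\mathcal M$, $\mathcal X\preceq\mathcal M$ and $\mathcal X\preceq\mathcal N^c$, then $\widehat{\mathcal N}=\frac12\mathcal M\oplus\frac12\mathcal X^c$ is degradable and $\mathcal N\preceq\widehat{\mathcal N}$.*

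**Proof.** Taking complements reverses $\preceq$. Thus $\mathcal N\preceq\mathcal X^c$, and both branches can be processed into $\mathcal N$. Also $\mathcal M^c\preceq\mathcal X^c$. Processing $\mathcal M$ into $\mathcal X$, processing $\mathcal X^c$ into $\mathcal M^c$, and exchanging the flags produces $\widehat{\mathcal N}^c=\frac12\mathcal M^c\oplus\frac12\mathcal X$. ∎

It is therefore enough to let Bob reproduce the environment exactly, with a heralded failure. We do this with a weak coherent flag and the linear-combination-of-unitaries technique [23].

**Proposition 5 (Exact extension of an approximately degradable channel).** *Let $m\ge2$ be an integer and let $0<\beta\le1$. Suppose that $\mathcal N$ has environment dimension at most $m$ and $\beta(\mathcal N)\le\beta$. For every integer $1\le k\le m$,*
$$
Q_{\deg}(\mathcal N)\le Q^{(1)}(\mathcal N)+\log\lceil m/k\rceil+h(t)+4t\log m,\qquad t=\frac{k\beta}{1+k\beta}.\tag{11}
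$$
*In particular,*
$$
Q_{\deg}(\mathcal N)\le Q^{(1)}(\mathcal N)+\log(1+\beta m\log m)+6.\tag{12}
$$

**Proof.** By continuity in $\beta$, it suffices to prove Eq. (11) when $\beta(\mathcal N)<\beta$. Embed $E$ in $E'E''$, with $|E'|=\lceil m/k\rceil$ and $|E''|=k$.

Let $V_2$ be the isometry of $\mathcal N$ followed by a dilation $B\to\tilde EG$ of a nearly optimal degrading map. After enlarging $G$, uniqueness of dilations provides a dilation $V_1$ of $\mathcal N^c$, with output $\tilde E$ and environment $GE'E''$, such that $\|V_1-V_2\|\le\beta$. Put $K=(V_1-V_2)V_2^\dagger$, so that $(I+K)V_2=V_1$. Expand $K=\sum_aK_a\otimes\Sigma_a$ in the $k^2$ Weyl unitaries on $E''$. Their orthogonality gives
$$
\sum_aK_aK_a^\dagger=\frac1k\operatorname{Tr}_{E''}KK^\dagger\le\beta^2I .
$$

Define $\mathcal M$ by applying to $E''$ the isometry
$$
J=\sqrt{1-t}\,|\bot\rangle_F\otimes I+\frac{\sqrt t}{k}\sum_a|a\rangle_F\otimes\Sigma_a
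$$
and giving Bob $BE'F$. Clearly $\mathcal N\preceq\mathcal M$. After Bob applies $B\to\tilde EG$, consider the following operator on his systems:
$$
L=(1-t)\Big(\frac{\langle\bot|_F\otimes I}{\sqrt{1-t}}+\frac{k}{\sqrt t}\sum_a\langle a|_F\otimes K_a\Big).
$$
It satisfies
$$
LL^\dagger\le(1-t)^2\Big(\frac1{1-t}+\frac{k^2\beta^2}{t}\Big)I=I,\qquad LJV_2=(1-t)V_1 .
$$
Thus $L$ is a Kraus operator of a measurement. Its outcome occurs with probability $p=(1-t)^2$ for every input, and it leaves exactly the output of $\mathcal N^c$ in $\tilde E$. On the other outcome, Bob outputs an erasure symbol.

The resulting channel is $\mathcal X=p\,\mathcal N^c\oplus(1-p)\operatorname{Tr}$. It satisfies $\mathcal X\preceq\mathcal M$ and $\mathcal X\preceq\mathcal N^c$, and its complement is $p\,\mathcal N\oplus(1-p)\,\mathrm{id}$. For any input $\rho$ purified by $A$,
$$
\begin{aligned}
I_c(\rho,\mathcal M)-I_c(\rho,\mathcal N)&=I(A;E'F|B)\le2\log|E'|+2H(F),\\
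I_c(\rho,\mathcal X^c)-I_c(\rho,\mathcal N)&=(1-p)I(A;E)\le4t\log m .
\end{aligned}
$$
The diagonal of the state of $F$ is $(1-t,t/k^2,\dots,t/k^2)$, so $H(F)\le h(t)+2t\log k$. Averaging the two lines and using Lemma 4 proves Eq. (11).

If $\beta\log m\le1$, take $k=\min\{m,\lfloor1/(\beta\log m)\rfloor\}$. Then $h(t)+4t\log m\le5$ and $\lceil m/k\rceil\le1+2\beta m\log m$, which gives Eq. (12). If $\beta\log m>1$, then Eq. (12) follows from Eq. (6). ∎

Taking $k=m$ shows that the cost of exactness vanishes when $\beta m\log m\to0$. In general, Propositions 3 and 5 nearly match.

**Corollary 6 (The price of exactness).** *For an integer $m\ge10$ and $0<\beta\le1$, let $G(m,\beta)$ be the supremum of $Q_{\deg}(\mathcal N)-Q^{(1)}(\mathcal N)$ over channels with environment dimension at most $m$ and $\beta(\mathcal N)\le\beta$. Then*
$$
\big|G(m,\beta)-\log(1+\beta m)\big|\le\log\log m+13 .
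$$
*The same holds with $Q^\infty_{\deg}$ in place of $Q_{\deg}$.*

**Proof.** The upper bound follows from Eq. (12). For the lower bound, let $d$ be the largest integer coprime to $6$ with $2d\le m$. Then $d\ge5$ and $d\ge m/3$. Take $\delta=\beta/\log m$. The channel $\mathcal N_{d,\delta}$ is admissible by Proposition 3, and Eq. (10) gives $Q^{(1)}\le2$. By Eq. (8),
$$
Q^\infty_{\deg}-Q^{(1)}\ge\log(\beta m)-\log\log m-12 .
$$
The left side is also nonnegative, and $\log(1+x)\le1+\max\{0,\log x\}$. ∎

By comparison, $Q_{\rm app}-Q^{(1)}=O(\beta\log(m/\beta))$ on the same class of channels.

### D. Consequences for private communication

Degradable extensions give $P\le Q^\infty_{\deg}$ [3, 4]. For environment dimension $m$ and $\eta=\eta(\mathcal N)$, approximate degradability gives [8, 11]
$$
P(\mathcal N)\le Q^{(1)}(\mathcal N)+2\eta\log(m-1)+8\eta\log m+2h(\eta)+4g(\eta).
$$
Together with Eq. (10), this yields
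$$
P(\mathcal N_{d,\delta})\le11\delta\log2d+3h(\delta)+4g(\delta).
$$
The right side is $O(1/\log d)$ at $\delta=(\log d)^{-2}$. The separation therefore holds for private communication as well, and it is not caused by a gap between $P$ and $Q$.

## III. Discussions

We have shown that the penalty term in Wang's bounds cannot be replaced by better flags, even flags that are entangled with the output and shared across many uses. In the worst case, exact degradability costs about $\log(1+\beta m)$, whereas approximate degradability costs $O(\beta\log(m/\beta))$. The mechanism resembles the no-programming theorem [24] and the cost of implementing weak nonlocal gates in few rounds [25]: a small unitary can be expensive to undo exactly.

Three questions remain open. The first is whether the $\log\log m$ term in Corollary 6 is necessary. The second is the corresponding law for the diamond-norm parameter $\eta$, where our results place the onset of the effect between $m^{-2}$ and $m^{-1}$, up to logarithmic factors. Finally, our separation needs large dimension, and we do not know whether $Q_{\rm app}<Q_{\deg}$ for some qubit channel.

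## Appendix A: Splitting a state by relative entropy

In the appendices, entropic quantities are in nats. We write $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$ and $\|X\|_2^2=\langle X,X\rangle$. The next lemma uses the resolvent of the relative modular operator, a standard device in the theory of relative entropy [26].

**Lemma 7.** *Let $\theta,\bar\theta$ be states with $\operatorname{supp}\theta\subseteq\operatorname{supp}\bar\theta$. There are decompositions $\theta^{1/2}=X_\lambda+Y_\lambda$, for $\lambda>0$, such that*
$$
\|X_\lambda\|_2\le1,\qquad X_\lambda X_\lambda^\dagger\le\frac\lambda4\bar\theta,\qquad
\int_1^\infty\|Y_\lambda\|_2^2\,\frac{d\lambda}\lambda\le D(\theta\|\bar\theta)+\ln2 .
$$

**Proof.** Set $X_\lambda=(\lambda\bar\theta)^{1/2}\Gamma$, where
$$
\Gamma=\int_0^\infty(\lambda\bar\theta)^{1/2}e^{-s\lambda\bar\theta}\,e^{-s\theta}\theta^{1/2}\,ds .
$$
Every $M\ge0$ satisfies $\int_0^\infty Me^{-2sM}ds\le I/2$. Cauchy–Schwarz therefore gives $\|\Gamma\|\le1/2$, which proves the second claim.

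Let $(y_u,e_u)$ and $(x_v,f_v)$ be the eigenpairs of $\bar\theta$ and $\theta$ with positive eigenvalues. Put $r_{uv}=x_v/y_u$ and $w_{uv}=x_v|\langle e_u|f_v\rangle|^2$. Then $w$ is a probability distribution, $\sum w\ln r=D(\theta\|\bar\theta)$, and $\sum w/r\le1$. Evaluating the integral gives
$$
\langle e_u|X_\lambda|f_v\rangle=\frac{\lambda}{\lambda+r_{uv}}\langle e_u|\theta^{1/2}|f_v\rangle .
$$
Hence $\|X_\lambda\|_2\le1$ and $\|Y_\lambda\|_2^2\le\sum w\,r/(\lambda+r)$. The integral in the third claim is thus at most
$$
\sum w\ln(1+r)=D(\theta\|\bar\theta)+\sum w\ln(1+1/r)\le D(\theta\|\bar\theta)+\ln2,
$$
by Jensen's inequality. ∎

## Appendix B: Proof of Lemma 1

We will show that $I(A;C)$ can exceed $I(AB;F)$ only slightly. We use two properties of $T$.

First, if an operator $\omega_{AZ}$ acts as the identity on $A_1$ or on $A_2$, then
$$
\operatorname{Tr}_{A_2}T\omega T=\pi_{A_1}\otimes\omega_Z,\qquad
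\operatorname{Tr}_{A_1}T\omega T=\pi_{A_2}\otimes\omega_Z.\tag{B1}
$$
This is the 2-unitary property of [27]. To verify it, note that
$$
T(|x\rangle\langle x'|\otimes I)T=\sum_y|2x+y,-3x-2y\rangle\langle2x'+y,-3x'-2y| .
$$
All four coefficients are invertible modulo $d$, so either partial trace is $I$ when $x=x'$ and zero otherwise. The same calculation applies to $I\otimes|y\rangle\langle y'|$, and linearity gives Eq. (B1).

Second, for $\omega\ge0$ and $|u|^2+|v|^2=1$, Cauchy–Schwarz gives
$$
(uI+vT)\,\omega\,(uI+vT)^\dagger\le\omega+T\omega T.\tag{B2}
$$
This covers conjugation by $W$, $W^\dagger$, $TW$ and $TW^\dagger$.

**Step 1: tests for the information in $C$.** Write $\sigma=\frac12(\sigma_1+\sigma_2)$, where
$$
\sigma_1=\mathcal R([1]\otimes\phi_1),\qquad\sigma_2=W\,\mathcal R([2]\otimes\phi_2)\,W^\dagger .
$$
Put
$$
\nu=\mathcal D(\pi_B\otimes\theta_F),\qquad\mu=\tfrac12(\sigma_C+\nu),\qquad\tau=\pi_A\otimes\mu .
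$$
Then $\nu\le2\mu$ and $(\sigma_j)_C\le2\sigma_C\le4\mu$. Since $\phi_j\le d^2\,\pi_A\otimes\pi$, we also have $\sigma_j\le4d^2\tau$.

For $\gamma>0$, let $P_j$ project onto the strictly positive part of $\sigma_j-\gamma\tau$. Put
$$
p_j=\operatorname{Tr}P_j\sigma_j,\qquad q_j=\operatorname{Tr}P_j\tau,\qquad\bar p=\tfrac12(p_1+p_2).
$$
We have $\gamma q_j\le p_j\le1$. Moreover, $-q_j$ is a subgradient of the convex function $\gamma\mapsto\operatorname{Tr}(\sigma_j-\gamma\tau)_+$, which decreases from $1$ to $0$. Hence
$$
q_j\le1/\gamma,\qquad\int_0^\infty q_j\,d\gamma=1.\tag{B3}
$$
Frenkel's formula [28] states that, for states $\omega$ and $\tau$,
$$
D(\omega\|\tau)=\int_1^\infty\Big(\frac{\operatorname{Tr}(\omega-\gamma\tau)_+}{\gamma}+\frac{\operatorname{Tr}(\tau-\gamma\omega)_+}{\gamma^2}\Big)d\gamma .
$$
The second term integrates to at most $1$. By convexity,
$$
I(A;C)_\sigma\le D(\sigma\|\tau)\le\frac12\sum_jD(\sigma_j\|\tau)\le1+\int_1^{4d^2}\bar p\,\frac{d\gamma}\gamma.\tag{B4}
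$$

The projector $P_1$ acts as the identity on $A_2$. Equations (B1) and (B2) give
$$
\operatorname{Tr}_{A_2}\sigma_2\le2\pi_{A_1}\otimes(\sigma_2)_C,\qquad
\operatorname{Tr}_{A_2}T\sigma T\le2\pi_{A_1}\otimes\sigma_C .
$$
Consequently,
$$
\operatorname{Tr}P_1\sigma_2\le8q_1,\qquad\operatorname{Tr}P_1T\sigma T\le4q_1.\tag{B5}
$$

**Step 2: the part of $\theta$ with a weak flag.** Apply Lemma 7 with $\bar\theta=\rho_{AB}\otimes\theta_F$, so that $D(\theta\|\bar\theta)=I(AB;F)$. Write $\xi=\theta^{1/2}=X+Y$, suppressing $\lambda$. Let $\tilde P_j=\mathcal D^\dagger(P_j)$, which satisfies $0\le\tilde P_j\le I$. We claim that
$$
|\langle\xi,\tilde P_jX\rangle|\le\epsilon_j:=\frac{2\sqrt{q_j}+\varepsilon}{\delta}+\frac{\sqrt\lambda}{2\delta d}+\sqrt{\frac{\lambda q_j}2}.\tag{B6}
$$

Take $j=1$. With the label projectors acting on $B_0$, decompose
$$
X=cX'+X'',\qquad X'=W^\dagger[1]X,\qquad X''=\big(i\delta TW^\dagger[1]+[2]\big)X .
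$$
Lemma 7 and Eq. (3) give $\|X'\|_2\le1$ and
$$
X'X'^\dagger\le\frac\lambda8[1]\otimes\phi_1\otimes\theta_F,\qquad
X''X''^\dagger\le\frac\lambda8\big(\delta^2[1]\otimes T\phi_1T+[2]\otimes\phi_2\big)\otimes\theta_F.\tag{B7}
$$
By Eq. (B1), $\operatorname{Tr}_{A_2}X''X''^\dagger\le\frac\lambda4\pi_{A_1}\otimes\pi_B\otimes\theta_F$. Since $\tilde P_1$ acts as the identity on $A_2$ and $\tilde P_1^2\le\tilde P_1$,
$$
\|\tilde P_1X''\|_2^2\le\frac\lambda4\operatorname{Tr}P_1(\pi_A\otimes\nu)\le\frac{\lambda q_1}2.\tag{B8}
$$

It remains to bound $\langle\xi,\zeta\rangle$ for $\zeta=\tilde P_1X'$. This is where the weak interaction enters. The identity $i\delta I=cT-TW^\dagger$ gives
$$
\delta\,|\langle\xi,\zeta\rangle|\le|\langle T\xi,\zeta\rangle|+|\langle TW^\dagger\xi,\zeta\rangle|.\tag{B9}
$$
The first term is small because Bob imitates the environment. By Eq. (B5) and the assumption on the Bures distance,
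$$
|\langle T\xi,\zeta\rangle|\le\|\tilde P_1T\xi\|_2\le\sqrt{\operatorname{Tr}P_1T\mathcal D(\theta)T}\le2\sqrt{q_1}+\varepsilon.\tag{B10}
$$

The second term is small because $\theta$ extends $\rho_{AB}$. The support projector of $\rho_{AB}$ is $2d\rho_{AB}$. The range of $TW^\dagger\xi$ therefore lies in the range of the projector
$$
\Pi=2d\,TW^\dagger\rho_{AB}WT\otimes I_F=d\big([1]\otimes T\phi_1T+[2]\otimes TW^\dagger\phi_2WT\big)\otimes I_F .
$$
Equations (B1) and (B2) give $\operatorname{Tr}_{A_2}\Pi\le\frac2dI$. Both $\phi_1$ and $\tilde P_1$ act as the identity on $A_2$. Hence Eq. (B7) gives $\zeta\zeta^\dagger\le\pi_{A_2}\otimes\omega$ for some $\omega\ge0$ with $\operatorname{Tr}\omega\le\lambda/8$. Thus
$$
|\langle TW^\dagger\xi,\zeta\rangle|^2\le\operatorname{Tr}\Pi\zeta\zeta^\dagger\le\frac2{d^2}\cdot\frac\lambda8.\tag{B11}
$$
Equations (B8)–(B11) prove Eq. (B6) for $j=1$.

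Now conjugate all operators by $W^\dagger$ on $A$ and exchange the labels $1$ and $2$. This preserves $\tau$ and the properties (B1) and (B2). It also preserves the form of Eq. (3), with $W$ replaced by $W^\dagger$. The argument is unaffected by the sign of $i\delta$, so it proves Eq. (B6) for $j=2$, as well as $\operatorname{Tr}P_2\sigma_1\le8q_2$.

**Step 3: combining the two tests.** Put $S=P_1+P_2$ and $\tilde S=\mathcal D^\dagger(S)$. Expand $\|Y-\tilde S\xi\|_2^2\ge0$. Equation (B6) and the Kadison–Schwarz inequality $\tilde S^2\le\mathcal D^\dagger(S^2)$ give
$$
\|Y\|_2^2\ge2\operatorname{Re}\langle\tilde S\xi,\xi-X\rangle-\|\tilde S\xi\|_2^2
\ge\operatorname{Tr}\mathcal D(\theta)(2S-S^2)-2\epsilon_1-2\epsilon_2 .
$$
Since $0\le2S-S^2\le I$, replacing $\mathcal D(\theta)$ by $\sigma$ costs at most $\varepsilon$. We have $2S-S^2=S-P_1P_2-P_2P_1$ and $\operatorname{Tr}\sigma S\ge\bar p$. By Cauchy–Schwarz,
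$$
2|\operatorname{Tr}\sigma P_1P_2|\le\sqrt{\operatorname{Tr}\sigma_1P_2}+\sqrt{\operatorname{Tr}\sigma_2P_1}\le\sqrt{8q_2}+\sqrt{8q_1}.
$$
Collecting terms and using $q_j\le1/\gamma$ and $\delta\le1$, we obtain for all $\gamma,\lambda>0$
$$
\bar p\le\|Y_\lambda\|_2^2+\frac{5\varepsilon}\delta+\frac{14}{\delta\sqrt\gamma}+\frac{2\sqrt\lambda}{\delta d}+\sum_j\sqrt{2\lambda q_j}.\tag{B12}
$$

**Step 4: integration.** Let $\kappa=20/\delta$. The range $\gamma\le\kappa^2$ contributes at most $2\ln\kappa$ to the integral in Eq. (B4). On the remaining range, if it is nonempty, use Eq. (B12) with $\lambda=\gamma/\kappa^2$ and integrate against $d\gamma/\gamma$. The five terms contribute at most
$$
I(AB;F)+\ln2,\qquad\frac{10\varepsilon}\delta\ln2d,\qquad\frac{28}{\delta\kappa},\qquad\frac8{\delta\kappa},\qquad\frac{4\sqrt{\ln2d}}\kappa,
$$
respectively. The first estimate is Lemma 7. The last follows from Eq. (B3) and Cauchy–Schwarz, which give $\int_1^{4d^2}\sqrt{q_j/\gamma}\,d\gamma\le\sqrt{2\ln2d}$.

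Since $\sqrt{\ln2d}\le1/\delta$, the last three contributions sum to at most $40/(\delta\kappa)=2$. Therefore
$$
I(A;C)_\sigma\le I(AB;F)+2\ln\frac{20}\delta+3+\ln2+\frac{10\varepsilon}\delta\ln2d .
$$

Finally, $F$ is obtained from $E$ by a channel, so $I(B;F)\le I(B;E)=2\ln2$. By Eq. (4),
$$
I(A;BF)=I(A;B)+I(AB;F)-I(B;F)\ge2\ln d-2\ln2+I(AB;F).
$$
Subtracting gives
$$
\tfrac12\big[I(A;BF)_\theta-I(A;C)_\sigma\big]\ge\ln\frac{\delta d}{20(2e)^{3/2}}-\frac{5\varepsilon}\delta\ln2d .
$$
Since $20(2e)^{3/2}<2^8$, converting to bits proves Lemma 1. ∎
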